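# The Manifold Density Function Determines a Generic Riemannian Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the volumes of small geodesic balls determine a generic Riemannian manifold of any dimension $n\ge2$. The metric tensor is a universal rational function of $n(n+1)/2+1$ Taylor coefficients of the ball volume and their partial derivatives. This number is optimal to within one. Consequently, for an open dense set of metrics on any closed manifold, the unlabeled set of local manifold density functions, restricted to arbitrarily small radii, determines the manifold up to isometry among all closed Riemannian manifolds. The same holds for every metric if the sampling density is generic. For uniform sampling we prove stability with every Hölder exponent below one, and deduce a finite-sample validation guarantee.

**Keywords** manifold learning, algorithm validation, Ripley's $K$-function, geodesic balls, differential algebra

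## 1 Introduction

Counting the sample points in small balls is among the simplest ways to examine a distance matrix. Holmgren, Quist, Schupbach, Fasy, and Rieck [11] turned these counts into the *manifold density function*, an analog of Ripley's $K$-function, and proposed it for validating manifold learning. They studied how it behaves when the learned manifold is correct. Validation also needs the converse. If two manifolds have the same density functions, are they the same manifold? If the functions nearly agree, are the manifolds close?

The first question is an old one in geometry. Gray and Vanhecke [8] asked in 1979 to what extent the volumes of small balls determine a Riemannian metric. Work on their question has concentrated on recognizing model spaces, and on their conjecture that Euclidean volumes force flatness [8, 14, 18]. The volumes do not determine every metric, as the harmonic spaces of Damek and Ricci show [4]. Nor can they certify manifold structure among arbitrary metric spaces, by an example of Bate [1].

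In data analysis, Mémoli and Needham [17] posed the corresponding inverse problems for distance distributions. They proved that local distributions generically distinguish metric trees, in the spirit of the theorem of Boutin and Kemper on point clouds [2]. For Riemannian manifolds they obtained rigidity results for spheres. Ball counts are also known to recover scalar curvature [9], whereas reconstruction of the whole manifold uses the pairwise distances themselves [5]. To our knowledge, ball volumes were not known to determine a generic metric in any dimension $n\ge 2$.

**Contributions.** We answer both questions for generic manifolds.

1. We show that there is a universal formula for the metric in terms of the volumes of small balls. It applies wherever one fixed, nonzero differential polynomial in those volumes does not vanish (Theorem 6).
2. For an open dense set of metrics on any closed manifold, the unlabeled local density functions determine the manifold up to isometry (Theorem 10). The competing manifold need not be generic, and may have any dimension, topology, and sampling density.
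3. Every closed Riemannian manifold of dimension at least two is determined in this way when its sampling density is generic (Theorem 11).
4. The determination in item 2 is almost Lipschitz stable, and can be tested on finite samples (Theorem 12 and Corollary 13).

The idea is as follows. A perturbation of frequency $\xi$ changes the $k$th volume coefficient by a multiple of $|\xi|_g^{2k}$. A competing metric $g'$ can only respond with multiples of a high power of $|\xi|_{g'}^2$. If $g$ is generic, then $g'$ must match every perturbation, and this forces the two norms to agree. We make the argument precise with differential algebra, whose use for identifiability is familiar from control theory [15].

## 2 Background

We collect the definitions and known results used below. Manifolds and metrics are smooth, and $n\ge2$.

### 2.1 Fundamental Definitions from Geometry

**Definition 1 (Density Profile).** A *weighted manifold* $(M,g,\rho)$ is a closed connected Riemannian manifold with a smooth positive probability density $\rho$. It is *uniform* if $\rho$ is constant, and then we omit $\rho$. Its *local density function* at $p\in M$ is
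$$K_p(r)=\int_{B(p,r)}\rho\,d\mathrm{vol}_g .$$
For $R>0$, its *density profile* is the set
$$\mathcal K_R(M,g,\rho)=\{K_p|_{[0,R]}:p\in M\}\subset C[0,R].$$

The function $K_p$ is the large-sample limit of the local estimator of [11], taken without the curvature correction. The profile is only a set of curves. It does not record which point produced a curve, or the distance between any two points.

Write $\omega_n$ for the volume of the Euclidean unit ball and $\mathrm{Rm}$ for the curvature tensor.

**Theorem 2 (Volume Expansion [7, 8]).** *For a metric $g$ in dimension $n$ and a smooth function $\rho$, the integral of $\rho$ over $B(p,r)$ is smooth in $(p,r)$ for small $r\ge0$, with Taylor series*
$$\omega_nr^n\sum_{k\ge0}a_k[g,\rho](p)\,r^{2k}.$$
*Here $a_0=\rho$, and $a_k$ is a universal rational linear combination of complete contractions of tensors*
$$\nabla^i\rho\otimes\nabla^{i_1}\mathrm{Rm}\otimes\dots\otimes\nabla^{i_s}\mathrm{Rm}$$
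*whose* weight *$i+\sum_t(i_t+2)$ equals $2k$.*

The references treat $\rho=1$ by integrating the Taylor series of the volume element in normal coordinates. For general $\rho$, first multiply that series by $\sum_i\nabla^i\rho(y,\dots,y)/i!$.

We call $a_k[g]=a_k[g,1]$ the *volume coefficients*. For example, $a_1[g]=-\mathrm{Sc}/(6(n+2))$, where $\mathrm{Sc}$ is the scalar curvature.

Let $\mathcal B$ be the polynomial ring over $\mathbb Q$ in the indeterminates $\partial^\alpha g_{ij}$ ($i\le j$) and $\partial^\alpha\rho$, with $\det g$ inverted. In coordinates, $a_k$ is an element of $\mathcal B$, and each of its monomials carries $2k$ derivatives in total. Jets of Riemannian metrics and positive functions form an open set, so any identity that holds for all of them holds in $\mathcal B$.

### 2.2 Fundamental Definitions from (Differential) Algebra

A *differential field* is a field $\mathbb K\supset\mathbb Q$ with commuting derivations $\partial_1,\dots,\partial_n$. By substitution, $a_k[g,\rho]$ is defined for any invertible symmetric matrix $g$ over $\mathbb K$ and any $\rho\in\mathbb K$.

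Let $\mathcal D$ be the ring of differential operators $S=\sum s_\alpha\partial^\alpha$ over $\mathbb K$. The *symbol* of $S$ is $s=\sum s_\alpha\xi^\alpha$. Its top-degree part is the *principal symbol* $\sigma(S)$. The symbol of a composition $SS'$ is
$$\sum_\alpha\frac1{\alpha!}\,\partial_\xi^\alpha s\cdot\partial^\alpha s' .\tag{1}$$
In particular, principal symbols multiply. We use three standard facts.

**(A1)** The ring $\mathcal D$ is a left and right Noetherian domain, so it has a two-sided division ring of fractions $\mathcal Q$. Every element of $\mathcal Q$ has the form $SQ^{-1}$ with $S,Q\in\mathcal D$. Linearly independent elements of a left $\mathcal D$-module $\Omega$ remain independent in $\mathcal Q\otimes_{\mathcal D}\Omega$. For a matrix over $\mathcal Q$, the left rank of the rows equals the right rank of the columns [16].

**(A2)** Let $\Bbbk\subset\mathbb K$ be a differential subfield. The space of Kähler differentials $\Omega_{\mathbb K/\Bbbk}$ is a left $\mathcal D$-module with $\partial_i(du)=d(\partial_iu)$. Elements that are algebraically independent over $\Bbbk$ have $\mathbb K$-linearly independent differentials [12].

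**(A3)** If $E\subset F$ are differential fields, then $F\otimes_EF$ is a differential ring with no nonzero nilpotents. Its minimal prime ideals are closed under the derivations [13].

## 3 Recovering a Manifold from Its Density Functions

We first recover the metric in a chart, and then remove the chart and the labels.

### 3.1 The Linearized Volume Coefficients

Write the first variation of $a_k$ under $\delta g=h$ and $\delta\rho=f$ as
$$\delta a_k=\sum_{i\le j}L_k^{ij}h_{ij}+B_kf .$$
The differential operators $L_k^{ij}$ and $B_k$ have coefficients in $\mathcal B$ and order at most $2k$. The conformal variation $h=fg$ is governed by
$$\Lambda_k=\sum_{i\le j}L_k^{ij}\circ g_{ij}.$$
Put $q=\sum_{i,j} g^{ij}\xi_i\xi_j$.

**Lemma 3 (Leading Symbols).** *For $k\ge1$, we have $\sigma(B_k)=\gamma_kq^k$ and $\sigma(\Lambda_k)=\rho\kappa_k\gamma_kq^k$, where*
$$\gamma_k=\frac1{2^kk!\,(n+2)(n+4)\cdots(n+2k)},\qquad \kappa_k=\frac{(n-1)k}{2k+1}.$$

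*Proof.* Each monomial of $a_k$ carries $2k$ derivatives, so the terms of order $2k$ in these operators involve no derivatives of $g$ or $\rho$. We may therefore take both to be constant. By a linear change of coordinates and linearity in $\rho$, we may take $g$ Euclidean and $\rho=1$.

By Pizzetti's formula, the mean of $f$ over $B(0,r)$ has Taylor series $\sum_k\gamma_kr^{2k}\Delta^kf(0)$. This gives $\sigma(B_k)$. Differentiating in $r$ shows that the mean $\bar f(r)$ over the sphere of radius $r$ has the same series with $\gamma_k$ replaced by $(n+2k)\gamma_k/n$.

Under $h=fg$, the volume element has relative variation $nf/2$. The distance from $0$ to $y$ has variation $\frac{|y|}2\int_0^1f(sy)\,ds$. Hence the variation of $\mathrm{vol}\,B(0,r)/(\omega_nr^n)$ is
$$\frac n2\left(\frac1{\omega_nr^n}\int_{B(0,r)}f-\int_0^1\bar f(sr)\,ds\right).$$
The coefficient of $r^{2k}\Delta^kf(0)$ here is $\gamma_k\left(\frac n2-\frac{n+2k}{2(2k+1)}\right)=\kappa_k\gamma_k$. ∎

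We need only one property of the lower-order terms. Let $\mathcal S(m,e)$ be the set of operators of order at most $m$ such that, for every $j\ge0$, the part of the symbol of degree $m-j$ is divisible by $q^{e-2j}$. A nonpositive exponent imposes no condition.

This set is closed under addition, and every operator of order at most $m$ lies in $\mathcal S(m,0)$. Moreover,
$$\mathcal S(m-j,e)\subset\mathcal S(m,e+2j),\qquad \mathcal S(m,e)\,\mathcal S(m',e')\subset\mathcal S(m+m',e+e').\tag{2}$$
The first inclusion holds by definition. For the second, the term indexed by $\alpha$ in (1) loses $|\alpha|$ degrees, and each of its two factors loses at most $|\alpha|$ powers of $q$.

**Lemma 4 (Divisibility).** *For $k\ge1$, the operators $L_k^{ij}$ and $B_k$ belong to $\mathcal S(2k,k-1)$.*

*Proof.* Let $u$ denote $h$ or $f$. By Theorem 2 and the variation formulas for $\nabla$ and $\mathrm{Rm}$, the variation $\delta a_k$ is a combination of complete contractions of tensors $\nabla^{2k-j}u\otimes W$. Here $W$ is a product of covariant derivatives of $\rho$ and $\mathrm{Rm}$ of total weight $j$. We show by descending induction on $j$ that each such contraction, written in coordinates, acts on the components of $u$ by operators in $\mathcal S(2k,k-1)$.

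The tensor $W$ has at most $2j$ indices, and $u$ has at most two. All remaining derivative indices on $u$ are contracted with one another. The number $e$ of these contracted pairs satisfies
$$2e\ge(2k-j)-(2j+2),\qquad\text{so}\qquad e+2j\ge k-1 .$$
Reorder the derivatives so that these pairs act first. By the Ricci identity, this only adds contractions of the same form with larger $j$. The reordered term is an operator of order at most $2k-j-2e$ applied to $\Delta^eu$, where $\Delta=g^{ij}\nabla_i\nabla_j$.

The matrix entries of $\Delta$ have second-order symbol $q$ or $0$, so they lie in $\mathcal S(2,1)$. By (2), the reordered term lies in $\mathcal S(2k-j,e)\subset\mathcal S(2k,k-1)$. ∎

Both lemmas are identities over $\mathcal B$, so they remain true over any differential field.

### 3.2 A Formula for the Metric

Set
$$\nu=\frac{n(n+1)}2,\qquad \beta=4n(\nu+1)+2,\qquad N=\beta^\nu+1 .$$
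Call positive integers $k_0,\dots,k_\nu$ *admissible* if $k_{l+1}\ge\beta k_l$ for all $l<\nu$ and the differences $k_l-k_0$ have greatest common divisor one. For example, $1,\beta,\dots,\beta^{\nu-1},N$ are admissible. Fix an admissible sequence.

**Proposition 5 (Algebraic Uniqueness).** *Let $g,g'$ be invertible symmetric $n\times n$ matrices over a differential field $\mathbb K$, and let $\rho\in\mathbb K$. Suppose that one of the following holds.*

* **(U)** *We have $\rho=1$, the $\partial^\alpha g_{ij}$ with $i\le j$ are algebraically independent over $\Bbbk=\mathbb Q$, and $a_k[g]=a_k[g']$ for $k=k_0,\dots,k_\nu$.*
* **(W)** *The $\partial^\alpha\rho$ are algebraically independent over the differential subfield $\Bbbk$ generated by the $g_{ij}$, and $a_k[g,\rho]=a_k[g',\rho]$ for all $k$.*

*Then $g'=g$.*

*Proof.* A prime marks an object formed from $g'$ instead of $g$.

*Step 1: The competitor matches a perturbation.* Let $\Omega=\Omega_{\mathbb K/\Bbbk}$. By (A2), in case (U) the $dg_{ij}$ are linearly independent over $\mathcal D$, and $d\rho=0$. In case (W), the single element $d\rho$ is linearly independent over $\mathcal D$, and $dg_{ij}=0$.

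By (A1), there is a left $\mathcal Q$-linear map $\theta:\mathcal Q\otimes_{\mathcal D}\Omega\to\mathcal Q$ with $\theta(dg_{ij})=g_{ij}$ in case (U), and with $\theta(d\rho)=1$ in case (W). Put $T_{ij}=\theta(dg'_{ij})$. The chain rule gives
$$d\,a_k[g,\rho]=\sum_{i\le j} L_k^{ij}\,dg_{ij}+B_k\,d\rho,$$
and likewise for $g'$. Applying $\theta$, we obtain for each $k$ in the hypothesis
$$Y_k=\sum_{i\le j}L_k'^{\,ij}\,T_{ij},\qquad\text{where}\quad Y_k=\begin{cases}\Lambda_k&\text{in case (U)},\\ B_k-B_k'&\text{in case (W)}.\end{cases}\tag{3}$$

*Step 2: A solution of bounded order.* Regard $L_k'=(L_k'^{\,ij})_{i\le j}$ as a row in $\mathcal Q^\nu$. It is nonzero by Lemma 3. The $\nu+1$ rows $L'_{k_0},\dots,L'_{k_\nu}$ are left dependent. Hence there is a least $s\in\{1,\dots,\nu\}$ with
$$L'_{k_s}=\sum_{l<s}C_lL'_{k_l},\qquad C_l\in\mathcal Q.$$
By (3), also $Y_{k_s}=\sum_{l<s}C_lY_{k_l}$.

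The first $s$ rows are left independent, so the matrix they form has a set $J$ of $s$ right independent columns. Put $m=2n(\nu+1)k_{s-1}$, and consider the equations
$$Y_kQ=\sum_{(i,j)\in J}L_k'^{\,ij}S_{ij},\qquad k=k_0,\dots,k_{s-1},\tag{4}$$
in $s+1$ unknown operators $Q,S_{ij}\in\mathcal D$ of order at most $m$.

Operators of order at most $m$ form a right $\mathbb K$-vector space of dimension $\binom{m+n}n$. The system (4) is right $\mathbb K$-linear, and it consists of $s$ identities between operators of order at most $m+2k_{s-1}$. We have
$$\frac{\binom{m+2k_{s-1}+n}{n}}{\binom{m+n}{n}}<\left(1+\frac{2k_{s-1}}m\right)^n<\exp\left(\frac1{\nu+1}\right)<1+\frac1\nu\le\frac{s+1}s .$$
So there are more unknowns than equations, and a nonzero solution exists. The columns in $J$ are independent, so $Q\ne0$. By the relations with coefficients $C_l$, this solution also satisfies (4) for $k=k_s$. Note that $k_s\ge\beta k_{s-1}\ge2m+2$.

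*Step 3: The metrics are conformal.* Take $k=k_s$, and let $d\le m$ be the order of $Q$. By (4), (2), and Lemma 4 for $g'$, the operator $\Lambda_kQ$ in case (U), or $B_kQ$ in case (W), belongs to $\mathcal S'(2k+m,k-1)$.

By Lemma 3, the principal symbol of this operator is a nonzero scalar multiple of $q^k\sigma(Q)$, which has degree $2k+d$. Thus $q^k\sigma(Q)$ is divisible by $q'$ to the power
$$k-1-2(m-d)\ge2d+1 .$$
Since $\sigma(Q)$ has degree $d$, every irreducible factor of $q'$ in $\mathbb K[\xi]$ divides $q$. A nondegenerate quadratic form in at least two variables is squarefree, so $q'$ divides $q$. Hence $q'=\lambda q$ and $g'=\lambda^{-1}g$ for some nonzero $\lambda\in\mathbb K$.

*Step 4: The conformal factor is one.* We now have $dg'_{ij}=\lambda^{-1}dg_{ij}-g'_{ij}\lambda^{-1}d\lambda$. In both cases it follows that $T_{ij}=g'_{ij}T$ for a single $T\in\mathcal Q$. Write $T=SQ^{-1}$ with new operators $S,Q\in\mathcal D$. Then (3) becomes
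$$Y_kQ=\Lambda'_kS .\tag{5}$$

In case (U), the principal symbols in (5) give $\sigma(Q)=\lambda^{k_l}\sigma(S)$ for every $l$. Thus $\lambda^{k_l-k_0}=1$ for every $l$, and admissibility gives $\lambda=1$.

In case (W), suppose that $\lambda\ne1$. Equation (5) with $k=1$ shows that $S$ and $Q$ have the same order. Comparing the terms of degree $2k+\operatorname{ord}Q$ then gives, for all $k\ge1$,
$$(1-\lambda^k)\,\sigma(Q)=\rho\kappa_k\lambda^k\sigma(S).$$
So $(t^k-1)/\kappa_k$ is independent of $k$, where $t=1/\lambda$. Taking $k=1,2,3$ and cancelling $t-1$ yields
$$3=\tfrac52(t+1)=\tfrac73(t^2+t+1).$$
The first equality gives $t=1/5$. The last expression is then $217/75\neq 3$, a contradiction. ∎

Uniqueness over every differential field implies that a formula exists.

**Theorem 6 (Reconstruction Formula).** *For each $n\ge2$ and each admissible sequence, there are universal polynomials $P$ and $P_{ij}$, with rational coefficients, in the functions $a_{k_0},\dots,a_{k_\nu}$ and their partial derivatives, with the following properties. Write $P[g]$ and $P_{ij}[g]$ for their values on the volume coefficients of $g$.*

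1. *Every Riemannian metric $g$ on an open subset of $\mathbb R^n$ satisfies*
$$P[g]\,g_{ij}=P_{ij}[g].\tag{6}$$
2. *As a function of the jet of $g$ at a point, $P[g]$ is nonzero on an open dense set.*

*In particular, if $g$ and $g'$ have the same coefficients $a_{k_0},\dots,a_{k_\nu}$ on an open set, then $g'=g$ on the closure of $\{P[g]\ne0\}$ in that set.*

*Proof.* Let $F$ be the field of rational functions over $\mathbb Q$ in the indeterminates $\partial^\alpha g_{ij}$. Let $E\subset F$ be the differential subfield generated by $a_{k_0}[g],\dots,a_{k_\nu}[g]$.

Take a minimal prime $\mathfrak p$ of $F\otimes_EF$. By (A3), the fraction field of the quotient by $\mathfrak p$ is a differential field. Both copies of $F$ embed in it, and they agree on $E$. So the images of $g\otimes1$ and $1\otimes g$ satisfy (U), and Proposition 5 gives
$$g_{ij}\otimes1-1\otimes g_{ij}\in\mathfrak p .$$
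By (A3), the minimal primes intersect in zero. Hence $g_{ij}\otimes1=1\otimes g_{ij}$. This is impossible if $1$ and $g_{ij}$ are linearly independent over $E$, so $g_{ij}\in E$.

Writing the $g_{ij}$ over a common denominator gives (6) as an identity in $\mathcal B$, with $P[g]$ a nonzero element of $\mathcal B$. Both claims follow. ∎

Where $P[g]\neq0$, the whole curvature tensor, and with it the Chern–Gauss–Bonnet integrand, is therefore determined by the volume coefficients.

From now on we use the admissible sequence $1,\beta,\dots,\beta^{\nu-1},N$. We write $A[g,\rho]=(a_1,\dots,a_N):M\to\mathbb R^N$ and $A[g]=A[g,1]$. Note that $N>2n$.

### 3.3 Uniformly Sampled Manifolds

Formula (6) requires coordinates, which a density profile does not provide. We show that the volume coefficients supply their own. Fix a closed connected $n$-manifold $M$. Spaces of metrics and functions carry the $C^\infty$ topology. By Whitney's theorem, we may regard $M$ as a real-analytic submanifold of a Euclidean space [10].

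**Lemma 7 (Generic Embedding).** *The map $A[g]$ is an embedding for an open dense set of metrics $g$. For each fixed $g$, the map $A[g,\rho]$ is an embedding for an open dense set of positive probability densities $\rho$.*

*Proof.* Embeddings of a closed manifold form an open set, so we only need density.

Let $W$ be the space of restrictions to $M$ of polynomials of degree at most $4N+3$. For $x\ne y$, it contains a function with any prescribed $(2N+1)$-jet at $x$ and zero $(2N+1)$-jet at $y$. To obtain one, multiply a suitable polynomial of degree at most $2N+1$ by the $(2N+2)$th power of an affine function that vanishes at $y$ but not at $x$.

For $w\in W$, put $A_w=A[e^wg]$. The derivative of $A_w$ in the direction $f\in W$ is $(\Lambda_kf)_{k\le N}$, with $\Lambda_k$ formed from $e^wg$. Consider the maps
$$(w,x,y)\mapsto A_w(x)-A_w(y)\quad(x\ne y),\qquad (w,v)\mapsto dA_w(v)\quad(|v|_g=1).$$
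We claim that both are submersions in $w$. Choose coordinates $z$ centered at $x$, and let $f$ have the jet of $z_1^{2l}$ at $x$ and zero jet at $y$. By Lemma 3, $\Lambda_kf(x)$ vanishes for $k<l$ and is nonzero for $k=l$. Taking $l=1,\dots,N$ gives an invertible triangular matrix. For the second map, arrange that $v=\partial_1$ and use $z_1^{2l+1}$.

By parametric transversality [10], both maps are transverse to $0$ for almost every fixed $w$. Their domains then have dimension at most $2n<N$, so they miss $0$. Thus $A_w$ is an injective immersion for arbitrarily small $w$.

For the second statement, use $A_w=A[g,e^w\rho]$ and the operators $B_k$. Normalizing $e^w\rho$ only multiplies $A_w$ by a constant. ∎

Fix finitely many analytic charts on $M$, each with image $B(0,3)\subset\mathbb R^n$, whose open unit balls cover $M$.

**Definition 8 (Regular Metric).** A metric $g$ on $M$ is *regular* if $A[g]$ is an embedding and, in each of these charts, $P[g]$ has no zero of infinite order in the closed unit ball.

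**Lemma 9 (Matching Points).** *Let $g$ be regular. Let $(M',g')$ be a closed connected $n$-manifold of the same volume with $A[g'](M')=A[g](M)$. Then $\varphi=A[g]^{-1}\circ A[g']$ is an isometry.*

*Proof.* The map $\varphi:M'\to M$ is smooth and surjective. By Sard's theorem, the open set $O$ on which $d\varphi$ is invertible is nonempty.

Near a point of $O$, push $g'$ forward into one of the unit balls. The result has the same coefficients $a_1,\dots,a_N$ as $g$. Since $\{P[g]\ne0\}$ is dense in that ball, Theorem 6 shows that it equals $g$.

Thus $\varphi^*g=g'$ on $O$, and by continuity on $\overline O$. This equation makes $d\varphi$ invertible, so $O$ is closed and $O=M'$. A local isometry between closed connected manifolds is a covering, and equality of volumes forces its degree to be one. ∎

**Theorem 10 (Generic Rigidity).** *Regular metrics form an open dense set of metrics on $M$. Suppose that $g$ is regular and that a weighted manifold $(M',g',\rho')$, of any dimension, satisfies*
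$$\mathcal K_R(M',g',\rho')=\mathcal K_R(M,g)$$
*for some $R>0$. Then $\rho'$ is constant and $(M',g')$ is isometric to $(M,g)$.*

*Proof.* If $g$ is regular, compactness gives an integer $d$ such that
$$\sum_{|\alpha|\le d}|\partial^\alpha P[g]|>0\quad\text{on each closed unit ball}.\tag{7}$$
This condition is open, as is the embedding condition.

For density, consider the metrics for which $A[g]$ is an embedding and $P[g]\ne0$ at the center of every chart. They form an open dense set, by Lemma 7 and Theorem 6. Real-analytic metrics are dense in this set: extend a metric to a matrix field on the ambient space and approximate it by polynomials. For an analytic metric in the set, $P[g]$ is a nonzero analytic function on each chart, so it has no zero of infinite order.

Now suppose that the profiles agree. Every curve in $\mathcal K_R(M,g)$ has leading term $\omega_nr^n/\mathrm{vol}(M)$. Hence $\dim M'=n$ and $\rho'\equiv1/\mathrm{vol}(M)$, so the volumes agree. The higher Taylor coefficients give $A[g'](M')=A[g](M)$, and Lemma 9 applies. ∎

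### 3.4 Nonuniformly Sampled Manifolds

Symmetric metrics, such as round spheres and flat tori, are not regular. A generic sampling density removes the need for any condition on the metric.

**Theorem 11 (Rigidity for Every Metric).** *Let $(M,g)$ be any closed connected Riemannian manifold of dimension at least two. There is a dense $G_\delta$ set of smooth positive probability densities $\rho$ with the following property. If a weighted manifold satisfies $\mathcal K_R(M',g',\rho')=\mathcal K_R(M,g,\rho)$ for some $R>0$, then there is an isometry $\varphi:M'\to M$ with $\rho'=\rho\circ\varphi$.*

*Proof.* Let $U$ be a rational ball in one of our charts. Let $f$ be a polynomial over $\mathbb Q$ in the jets of $g$ and $\rho$, viewed as a polynomial in the jets of $\rho$. We impose the following condition on $\rho$:

$(*)$ if $f$ vanishes identically on $U$, then so do all its coefficients, evaluated on $g$.

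For each pair $(U,f)$ this condition is open and dense. Indeed, if some coefficient is nonzero at $x\in U$, an arbitrarily small change in the jet of $\rho$ at $x$ makes $f(x)\ne0$, and the total mass can be restored away from $x$. There are countably many pairs. So by Baire's theorem and Lemma 7, a dense $G_\delta$ set of densities satisfies $(*)$ for all pairs and makes $A[g,\rho]$ an embedding. Fix such a $\rho$.

Suppose that the profiles agree. Then $\dim M'=n$, and $\varphi=A[g,\rho]^{-1}\circ A[g',\rho']$ is a smooth surjection. Since $A[g,\rho]$ is injective, the points $p'$ and $\varphi(p')$ have the same local density function on $[0,R]$. Thus all their coefficients agree. In particular $\rho'=\rho\circ\varphi$.

Near a point where $d\varphi$ is invertible, push $g'$ forward to an open subset $V$ of a chart, and keep the name $g'$. Then $a_k[g,\rho]=a_k[g',\rho]$ on $V$ for all $k$.

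Let $\mathcal R$ be the countable ring of polynomials over $\mathbb Q$ in the jets of $g$, $g'$, and $\rho$. Each element defines a function on $V$, and the boundary of its zero set is closed and nowhere dense. By Baire's theorem, a dense set of points $x\in V$ avoids all these boundaries.

For such an $x$, every element of the prime ideal $\mathfrak p=\{f\in\mathcal R:f(x)=0\}$ vanishes near $x$. So $\mathfrak p$ is closed under differentiation, and the fraction field $\mathbb K$ of $\mathcal R/\mathfrak p$ is a differential field. The matrices $g$ and $g'$ are invertible over $\mathbb K$.

If an element of $\mathfrak p$ involves only $g$ and $\rho$, then $(*)$ shows that all its coefficients lie in $\mathfrak p$. Hence hypothesis (W) holds in $\mathbb K$, and Proposition 5 gives $g'(x)=g(x)$. By continuity, $g'=g$ on $V$.

As in Lemma 9, $\varphi$ is now a Riemannian covering. Both $\rho$ and $\rho\circ\varphi$ have total mass one, so its degree is one. ∎

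## 4 Desiderata

A validation method must tolerate errors and work with finite samples. We establish both properties for uniform sampling, and then note where the results are sharp.

### 4.1 Robustness

Let $\mathcal C$ be a class of closed connected $n$-manifolds with a common positive lower bound on the injectivity radius, a common upper bound on the diameter, and, for each $j\ge0$, a common bound on $|\nabla^j\mathrm{Rm}|$.

Fix $(M,g)$ and $R>0$. For $(M',g')\in\mathcal C$, let $\varepsilon$ be the Hausdorff distance between $\mathcal K_R(M,g)$ and $\mathcal K_R(M',g')$ in the supremum norm. Define the *distortion*
$$\mathfrak d=\min\Big\{1,\ \inf_\psi\sup_M|\psi^*g'-g|_g\Big\},$$
where $\psi$ ranges over diffeomorphisms $M\to M'$. In particular, $\mathfrak d<1$ implies that the manifolds are diffeomorphic.

**Theorem 12 (Almost Lipschitz Stability).** *Let $g$ be regular and $0<\vartheta<1$. There is a constant $C=C(g,R,\mathcal C,\vartheta)$ such that every $(M',g')\in\mathcal C$ satisfies*
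$$C^{-1}\varepsilon\le\mathfrak d\le C\varepsilon^{\vartheta}.$$

*Proof.* Volumes in $\mathcal C$ are bounded above and below. By Bishop's comparison theorem, the local density functions are uniformly Lipschitz in $r$. A diffeomorphism of small distortion $\eta$ changes distances and volumes by factors $1+O(\eta)$. Together with $\varepsilon\le1$, this proves the first inequality.

For the second, we may shrink $R$ and assume that $\varepsilon$ is small. Write $O(\varepsilon^{1-})$ for a quantity that is $O(\varepsilon^\vartheta)$ for every $\vartheta<1$, uniformly over $\mathcal C$. We use the following consequence of the Landau–Kolmogorov interpolation inequalities: if a function is $O(\varepsilon^{1-})$ and has uniformly bounded derivatives of each order, then each derivative is $O(\varepsilon^{1-})$.

*Step 1: A map between the manifolds.* For small $R$, the local density functions have uniformly bounded derivatives of each order on $[0,R]$. So if two of them are within $\varepsilon$, each of their Taylor coefficients at $0$ agrees to $O(\varepsilon^{1-})$. Hence the two volumes differ by $O(\varepsilon^{1-})$, and the sets $A[g](M)$ and $A[g'](M')$ are at Hausdorff distance $O(\varepsilon^{1-})$.

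Let $\Pi$ be the nearest-point retraction of a tubular neighborhood onto $A[g](M)$, and put
$$\varphi=A[g]^{-1}\circ\Pi\circ A[g'].$$
This map has uniformly bounded derivatives of each order, and $A[g']-A[g]\circ\varphi=O(\varepsilon^{1-})$.

*Step 2: The map is a diffeomorphism.* We claim that for small $\varepsilon$, the map $\varphi$ is a diffeomorphism with $g'/2\le\varphi^*g\le2g'$. Otherwise, take counterexamples with $\varepsilon\to0$. By Cheeger–Gromov compactness [19], a subsequence converges smoothly, after pulling back by diffeomorphisms, to a closed connected manifold $(M_\infty,g_\infty)$.

By Step 1, the limit satisfies the hypotheses of Lemma 9. The maps $\varphi$ converge smoothly to the isometry given by that lemma. So they eventually satisfy the claim, a contradiction.

*Step 3: Applying the formula.* Put $h=\varphi_*g'$. This metric is uniformly comparable to $g$ and has uniformly bounded derivatives of each order. Therefore $A[h]-A[g]$ and each of its derivatives are $O(\varepsilon^{1-})$. On the ball $B(0,2)$ of each chart, (6) gives
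$$P[g]\,(h_{ij}-g_{ij})=(P[g]-P[h])\,h_{ij}+P_{ij}[h]-P_{ij}[g]=O(\varepsilon^{1-}).\tag{8}$$

*Step 4: Dividing by $P[g]$.* Put $u=h_{ij}-g_{ij}$, and let $\eta>0$ be a small upper bound for $|P[g]u|$ on $B(0,2)$. Fix an integer $\ell\ge1$ and a point $x$ of the unit ball. By (7), there are a unit vector $v$ and an integer $e\le d$ with $|\partial_v^eP[g](x)|\ge c$, where $c>0$ is independent of $x$.

Consider the nodes $x+stv$ for $s=0,\dots,d+\ell$. If $c_1$ and $t$ are small, then $|P[g]|<c_1t^d$ at no more than $d$ nodes. Otherwise, Lagrange interpolation would bound every coefficient of the degree $d$ Taylor polynomial of $s\mapsto P[g](x+stv)$ by $C(c_1t^d+t^{d+1})$. But one of these coefficients has size at least $ct^d/d!$.

So $|u|\le\eta/(c_1t^d)$ at $\ell+1$ nodes. Lagrange interpolation of the degree $\ell$ Taylor polynomial of $u$ along the same line gives
$$|u(x)|\le C(\eta t^{-d}+t^{\ell+1}).$$
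Choosing $t=\eta^{1/(d+\ell+1)}$ yields $|u(x)|\le C\eta^{(\ell+1)/(d+\ell+1)}$. Since $\ell$ is arbitrary, (8) gives $h-g=O(\varepsilon^{1-})$. Take $\psi=\varphi^{-1}$. ∎

### 4.2 Computation

Draw $m\ge2$ independent uniform points from each of $M$ and $M'$. Suppose that for each sample we have a matrix whose entries are within $\eta$ of the geodesic distances. For each row $p$, let $\widehat K_p(r)$ be the fraction of its entries that are at most $r$.

Let $\widehat\varepsilon$ be the Hausdorff distance between the two resulting sets of $m$ curves on $[0,R]$. Sorting the rows and comparing them in pairs computes $\widehat\varepsilon$ in $O(m^3)$ time. No correspondence between the samples is needed, and formula (6) is never evaluated.

**Corollary 13 (Finite-Sample Validation).** *In the setting of Theorem 12, put $\delta=\eta+(\log m/m)^{1/n}$. With probability at least $1-1/m$,*
$$\mathfrak d\le C(\widehat\varepsilon+\delta)^\vartheta\qquad\text{and}\qquad\widehat\varepsilon\le C(\mathfrak d+\delta).$$

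*Proof.* Conditional on a sample point $p$, its distances to the other points are independent with distribution function $K_p$. The Dvoretzky–Kiefer–Wolfowitz inequality, a union bound, and the Lipschitz bound on $K_p$ give
$$\|\widehat K_p-K_p\|_\infty\le C\big(\sqrt{\log m/m}+\eta\big)\le C\delta$$
for all sample points, with probability at least $1-1/(2m)$.

Small balls of radius $r$ have measure at least $cr^n$. A union bound over a net shows that both samples are $C\delta$-dense, with probability at least $1-1/(2m)$.

The map $p\mapsto K_p$ is uniformly Lipschitz, because $B(p',r)\subset B(p,r+\operatorname{dist}(p,p'))$. Hence $|\widehat\varepsilon-\varepsilon|\le C\delta$, and Theorem 12 applies. ∎

### 4.3 Sharpness

*The number of coefficients.* Theorem 6 uses $\nu+1$ scalar functions, and no such formula can use fewer than $\nu$. Suppose that a formula uses $s$ functions and their derivatives up to order $e$. Then the $\nu\binom{m+n}n$ algebraically independent derivatives of $g$ of order at most $m$ lie in a field generated by $s\binom{m+e+n}n$ elements. Letting $m\to\infty$ gives $s\ge\nu$.

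*Genericity.* Theorem 10 cannot hold for all metrics. A flat torus and a flat Klein bottle of equal area have the same profile for small $R$.

*The exponent.* No exponent above one is possible in Theorem 12 when $\mathcal C$ contains the metrics $(1+t)g$ for small $t>0$. These have $\varepsilon=O(t)$, while comparison of volumes gives $\mathfrak d\ge ct$.

## 5 Discussion

For a generic manifold, the local manifold density functions form a complete and stable invariant. This answers the question of Gray and Vanhecke, and the Riemannian inverse problem for local distance distributions, in the generic case. It also gives a two-sided guarantee for comparing a learned manifold with a regular reference manifold by counting points in small balls.

The proof of Theorem 6 uses only two properties of $a_k[g]$. It is a rational combination of complete contractions of weight $2k$, and its conformal linearization has principal symbol a nonzero multiple of $q^k$. The local heat kernel coefficients share both, since their linear terms are nonzero multiples of $\Delta^{k-1}\mathrm{Sc}$ [3, 6]. So Theorem 6 also holds for them. This is a short-time counterpart to the theorem of Sun, Ovsjanikov, and Guibas on the heat kernel signature [20], which uses all times and assumes a simple spectrum.

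Several questions remain. Every constant metric has $a_k=0$ for $k\ge1$, so (6) forces $P$ to vanish on flat metrics. Our results therefore do not decide the Gray–Vanhecke flatness conjecture. They also do not address the aggregated density function, which averages the profile into one curve. Finally, we have not computed $P$, and the constants in Section 4 are not explicit. It would be useful to find the least possible $N$ and a geometric description of the exceptional metrics.

## References

[1] D. Bate, *A counterexample to the Hausdorff density conjecture*, arXiv:2501.05920.

[2] M. Boutin and G. Kemper, *On reconstructing $n$-point configurations from the distribution of distances or areas*, Adv. Appl. Math. 32 (2004).

[3] T. Branson, P. Gilkey, and B. Ørsted, *Leading terms in the heat invariants*, Proc. Amer. Math. Soc. 109 (1990).

[4] E. Damek and F. Ricci, *A class of nonsymmetric harmonic Riemannian spaces*, Bull. Amer. Math. Soc. 27 (1992).

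[5] C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan, *Reconstruction of a Riemannian manifold from noisy intrinsic distances*, arXiv:1905.07182.

[6] P. Gilkey, *Invariance Theory, the Heat Equation, and the Atiyah–Singer Index Theorem*, 2nd ed., CRC Press, 1995.

[7] A. Gray, *The volume of a small geodesic ball of a Riemannian manifold*, Michigan Math. J. 20 (1973), 329–344.

[8] A. Gray and L. Vanhecke, *Riemannian geometry as determined by the volumes of small geodesic balls*, Acta Math. 142 (1979), 157–198.

[9] A. Hickok and A. Blumberg, *An intrinsic approach to scalar-curvature estimation for point clouds*, arXiv:2308.02615.

[10] M. Hirsch, *Differential Topology*, Springer, 1976.

[11] B. Holmgren, E. Quist, J. Schupbach, B. T. Fasy, and B. Rieck, *The manifold density function: an intrinsic method for the validation of manifold learning*, arXiv:2402.09529.

[12] J. Johnson, *Kähler differentials and differential algebra*, Ann. of Math. 89 (1969).

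[13] E. Kolchin, *Differential Algebra and Algebraic Groups*, Academic Press, 1973.

[14] O. Kowalski, *Additive volume invariants of Riemannian manifolds*, Acta Math. 145 (1980).

[15] L. Ljung and T. Glad, *On global identifiability for arbitrary model parametrizations*, Automatica 30 (1994).

[16] J. McConnell and J. Robson, *Noncommutative Noetherian Rings*, Amer. Math. Soc., 2001.

[17] F. Mémoli and T. Needham, *Distance distributions and inverse problems for metric measure spaces*, arXiv:1810.09646.

[18] J. Park, *4-dimensional space forms as determined by the volumes of small geodesic balls*, arXiv:2404.15665.

[19] P. Petersen, *Riemannian Geometry*, 3rd ed., Springer, 2016.

[20] J. Sun, M. Ovsjanikov, and L. Guibas, *A concise and provably informative multi-scale signature based on heat diffusion*, Comput. Graph. Forum 28 (2009).
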